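\documentclass[conference, letterpaper]{IEEEtran}

\usepackage{mathtools, amssymb}
\DeclareMathOperator*\Prob{Prob}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{\mathbb E}
\def\F{\mathbb F}
\def\I{\mathcal I}
\def\A{\mathcal A}
\let\le\leqslant
\let\ge\geqslant
\usepackage[colorlinks]{hyperref}

\begin{document}

\title{Successive Cancellation List Decoder:\\
Quasi-Polynomial Lists Are Nearly Optimal\\
for Long Polar Codes Below Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\boldmath
Wang and Guruswami showed that the error probability of their successive
cancellation sampling (SCS) decoder with $a$ agents exceeds that of any
list decoder with list size $\ell$ by at most $\ell/ae$. For long codes
below capacity and any feasible $a$, this gap dwarfs the probabilities
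being compared. In this paper, we prove a multiplicative comparison for
the ordinary successive cancellation list (SCL) decoder. Fix a binary
memoryless symmetric channel and a positive rate below capacity, and use
Ar\i kan's frozen set. For large block length $N$ and
$\ell\le2^{N^{1/20}}$, SCL with a list size quasi-polynomial in $N\ell$,
cut down to $\ell$ candidates at the end, errs at most
$1+2^{-N^{0.49}}$ times as often as any list decoder with list size
$\ell$. In particular, list size $2^{7\log^5N}$ matches maximum
likelihood up to this factor. We also give examples, with $\ell>1$, in
which polynomial lists or $2^{N^{0.49}}$ agents fall short.
\end{abstract}

\section{Introduction}

Polar codes achieve capacity under the \emph{successive cancellation}
(SC) decoder of Ar\i kan \cite{Ari09}. The \emph{SC list} (SCL) decoder
of Tal and Vardy \cite{TaV15} keeps $a$ prefixes instead of one and
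costs $O(aN\log N)$ operations at block length $N=2^n$. In simulations,
it soon becomes indistinguishable from the maximum-likelihood (ML)
decoder. It has been hard to prove anything of this kind.

Some works ask SCL to reproduce ML on every channel output
\cite[Theorem~1]{HMH18} \cite{FVY21}. Their list sizes are exponential
in counts such as the number of information bits before the last frozen
bit. Co\c skun and Pfister bound the expected logarithm of the rank of
the correct prefix \cite[Theorem~1]{CoP22}. This is useful for code
design \cite{Mil26}, but it describes typical events rather than rare
ones \cite[Remark~1]{CoP22}. Other works rely on approximations
\cite{PLY23, NoA26, WLL26} or prove impossibility bounds \cite{MHU15}.

Wang and Guruswami \cite{WaG24} changed the decoder instead. Their
\emph{SC sampling} (SCS) decoder lets $a$ agents draw messages from the
posterior distribution.\footnote{See \cite{MiY26} for the random-coding
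exponents of such decoders.} Let $P^*(\ell)$ be the least probability,
over all decoders that output $\ell$ candidates, that the correct message
is not among them. Then \cite[Theorem~1]{WaG24} bounds the error
probability of SCS by $P^*(\ell)+\ell/ae$. Two things are left to be
desired. First, at a fixed rate below capacity, SC already errs with
probability less than $2^{-N^{0.49}}$ for large $N$ \cite{ArT09}, so the
gap term dominates unless $a$ is enormous. Second, an agent can need
exponentially many restarts (Section~\ref{sec:scs}).

We address both by returning to SCL. Our main result follows; $\log$ is
to base $2$.

\begin{theorem}\label{thm:main}
Fix a binary memoryless symmetric (BMS) channel $W$ and numbers
$0<R_0\le R_1<I(W)<1$. Let $n$ be large enough in terms of these.
Consider a polar code with rate in $[R_0,R_1]$ whose information bits
use the bit channels with the smallest Bhattacharyya parameters. Let
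\[
  1\le\ell\le2^{N^{1/20}}
  \quad\text{and}\quad
  \log a\ge2n^6\log^3(2\ell).
\]
Run SCL with list size $a$ and output only the $\ell$ most likely
survivors. The error probability is at most
\[
  \bigl(1+2^{-N^{0.49}}\bigr)P^*(\ell).
\]
For $\ell=1$, it suffices that $\log a\ge7n^5$.
\end{theorem}

Thus the gap becomes a vanishing fraction of $P^*(\ell)$, both decoders
output the same number of candidates, and the worst-case running time is
quasi-polynomial in $N\ell$. We know of no earlier proof that a
subexponential list brings SCL within a constant factor of ML for these
codes. The price is that Theorem~\ref{thm:main} concerns Ar\i kan's
frozen set and lengths far beyond practice, whereas
\cite[Theorem~1]{WaG24} holds for all frozen sets and lengths.

Behind Theorem~\ref{thm:main} is a bound for arbitrary frozen sets.
Write $\binom m{\le j}\coloneqq\sum_{i=0}^j\binom mi$ and
$b_j\coloneqq\binom{n+2}{\le j}$. Note that $b_{i+j}\le b_ib_j$.

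\begin{theorem}\label{thm:lose}
Let $n$ exceed an absolute constant. Let a real $T$ and an integer $j$
satisfy
\begin{equation}\label{eq:range}
  \log T\ge10\sqrt n\log n,\quad j\ge3,\quad b_j\le T^{1/3}.
\end{equation}
Take any BMS channel and any frozen set. Let $\kappa$ be the number of
information bits whose Bhattacharyya parameters exceed $e^{-T}$. If
$\log a\ge\kappa+37n^2b_j$, then SCL with list size $a$ discards the
correct prefix with probability at most $\exp(-0.27\cdot2^jT)$.
\end{theorem}

The proof never follows a wrong path. The $a$ most likely prefixes form
an optimal list, so it is enough to show that \emph{some} decoder,
however slow, lists the correct prefix. We build that decoder
recursively. Joining short blocks multiplies their list sizes, and a
resampling argument shrinks the list again.

\smallskip\noindent
\textbf{Organization:}
Section~\ref{sec:tree} reviews SCL and cuts the code into blocks.
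Section~\ref{sec:rival} list-decodes a block. Section~\ref{sec:good}
proves both theorems and shows that polynomial lists do not always
suffice. Section~\ref{sec:scs} shows that SCS cannot replace SCL in
Theorem~\ref{thm:main}.

\section{Cutting the Tree into Blocks}\label{sec:tree}

We first recall the recursive structure that SC and SCL share.

\subsection{Polar codes and SCL}

For a BMS channel $V$, put\footnote{For continuous outputs, read sums as
integrals.}
\[
  Z(V)\coloneqq\sum_y\sqrt{V(y|0)V(y|1)},\quad
  t(V)\coloneqq-\ln Z(V).
\]
The synthetic channels $V^-$ and $V^+$ are BMS, and \cite{Ari09}
\begin{equation}\label{eq:t}
  t(V^+)=2t(V),\quad t(V)-1\le t(V^-)\le t(V).
\end{equation}

The message $U_1^N$ is encoded by the matrix
$\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$
and received as $Y_1^N$. Label the rows by strings
$\sigma\in\{-,+\}^n$ in lexicographic order, and the columns by
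$x\in\F_2^n$. Row $\sigma$ is the indicator of the subcube
\begin{equation}\label{eq:row}
  \{x:x_i=0\text{ whenever }\sigma_i=-\},
\end{equation}
and its bit channel is
$W^\sigma\coloneqq(\dotsb(W^{\sigma_1})\dotsb)^{\sigma_n}$.

Call a prefix $u_1^m$ \emph{valid} if it agrees with the frozen values
it covers. Its \emph{score} is $\Prob(U_1^m{=}u_1^m\,|\,Y_1^N)$,
computed for uniform $U_1^N$. At each step, SCL extends its survivors in
all valid ways and keeps the $a$ highest scores. Ties may be broken by
any rule that ignores later frozen values.

As in \cite{Ari09}, we let the frozen values be uniformly random and
public. By channel symmetry, the joint law of the ratios
$\operatorname{score}(U_1^m+v)/\operatorname{score}(U_1^m)$ given
$U_1^N$ does not depend on $U_1^N$. Our upper bounds go through these
ratios, so both theorems also hold for every fixed choice of frozen
values.

\subsection{Blocks}

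A \emph{block of height $r$} is a pair $(V,\I)$, where $V$ is a BMS
channel and $\I\subseteq\{-,+\}^r$. Its code is spanned by the rows in
$\I$ of the $r$th Kronecker power, and is sent over $V$. We call it a
\emph{$T$-block} if $t(V^\sigma)\ge T$ for all $\sigma\in\I$. Each
$\tau\in\{-,+\}^h$ with $h\le r$ defines a \emph{sub-block}
$(V^\tau,\{\sigma:\tau\sigma\in\I\})$ of height $r-h$. Sub-blocks of a
$T$-block are $T$-blocks.

An \emph{$(M,\varepsilon)$-decoder} outputs at most $M$ candidates and
misses the correct one with probability at most $\varepsilon$. By
symmetry, a decoder for a linear code yields one for each of its cosets.

\begin{lemma}\label{lem:chain}
Suppose that an initial segment of a block consists of $k$ sub-blocks,
each with an $(M,\varepsilon)$-decoder. Then the segment has an
$(M^k,k\varepsilon)$-decoder that uses only the channel output and the
frozen values in the segment.
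\end{lemma}

\begin{IEEEproof}
Given the channel output and the bits before sub-block $\tau$, the SC
recursion \cite{Ari09} presents the codeword of that sub-block through
independent copies of $V^\tau$. Process the sub-blocks in order. For
every current candidate, run the next decoder as if that candidate were
correct. The correct segment is missed only if one of the $k$ runs that
start from correct bits fails.
\end{IEEEproof}

\subsection{Any short list limits the competition}

The next lemma passes from an arbitrary decoder to the ranking by
posterior probability.

\begin{lemma}\label{lem:crowd}
Suppose that a finite random variable $X$ has an
$(M,\varepsilon)$-decoder given $Y$, and let $D\ge0$. The probability
that at least $2M$ values $x$ satisfy
$\Prob(x\,|\,Y)\ge e^{-D}\Prob(X\,|\,Y)$ is at most $2e^D\varepsilon$.
\end{lemma}

\begin{IEEEproof}
Fix $Y=y$, sort the posterior masses as $f(1)\ge f(2)\ge\dotsb$, and put
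$\varepsilon_y\coloneqq\sum_{i>M}f(i)$. The top $M$ values form an
optimal list, so $\E\varepsilon_Y\le\varepsilon$. The event forces the
mass of $X$ to be at most $e^Df(2M)$. The top $M$ values therefore
contribute at most $Me^Df(2M)\le e^D\varepsilon_y$, and the others at
most $\varepsilon_y$.
\end{IEEEproof}

\section{Who Can Beat the Correct Codeword?}\label{sec:rival}

A rival of the transmitted codeword $X$ has the form $X+c$. We show that
there are few light $c$ and that heavy $c$ rarely win. A similar split
is used for Reed--Muller codes in \cite{KKM16}. All blocks have height
at most $n$, and $n$ exceeds an absolute constant.

\subsection{Light rivals are few}

The following count is a version of the Kaufman--Lovett--Porat bound
\cite{KLP12, ASW15}. The proof is their majority-of-derivatives argument,
phrased as hashing.

\begin{lemma}\label{lem:light}
Let $(V,\I)$ be a $T$-block with $T>0$ and $0<t(V)<\infty$, and let
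$j\ge3$. At most $2^{36nb_j}$ codewords $c$ have Hamming weight
$|c|\le2^jT/(3t(V))$.
\end{lemma}

\begin{IEEEproof}
Let $r$ be the height and $p\ge0$ the least integer with $2^pt(V)\ge T$.
By \eqref{eq:t}, each $\sigma\in\I$ has at least $p$ pluses. By
\eqref{eq:row}, every codeword is then orthogonal to all polynomials of
degree less than $p$. Put $q\coloneqq\min(p+j,n+2)$. The codewords to be
counted have $|c|\le2^q/3$.

For a linear map $\pi\colon\F_2^r\to\F_2^q$, define
$c_\pi(y)\coloneqq\sum_{\pi x=y}c(x)\in\F_2$. This function is also
orthogonal to all polynomials of degree less than $p$. So it lies in a
fixed space of dimension $\binom q{\le q-p}\le b_j$.

Fix $x$ and let $\pi$ be uniformly random. We have $c_\pi(\pi x)=c(x)$
unless another point of the support of $c$ collides with $x$, which has
probability at most $1/3$. By Hoeffding's inequality, a majority vote
among $18n$ independent maps fails at $x$ with probability at most
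$e^{-n}$. Since $2^re^{-n}<1$, some $18n$ maps and their $c_\pi$
determine $c$. Describing them takes at most
$18n(n(n+2)+b_j)\le36nb_j$ bits.
\end{IEEEproof}

\subsection{A little noise does no harm}

Let $\Lambda\coloneqq\ln(V(Y|0)/V(Y|1))$ be the log-likelihood ratio
(LLR) under input $0$. We will need it to be bounded, which we arrange
by degrading the channel. Only the decoder in our analysis does this;
SCL is unchanged.

\begin{lemma}\label{lem:noise}
Let $(V,\I)$ be a $T$-block with $t(V)<\infty$. There is a BMS channel
$V'$, degraded from $V$, such that $(V',\I)$ is a $(T-1)$-block and the
LLR of $V'$ is at most $4t(V')+2n$ in absolute value.
\end{lemma}

\begin{IEEEproof}
Put $\nu(y)\coloneqq\min(V(y|0),V(y|1))$ and
$\gamma\coloneqq\sum_y\nu(y)\le1$. By Cauchy--Schwarz,
$Z(V)^2\le2\gamma$. Define $\delta$ by
$\sqrt\delta\coloneqq Z(V)^2/4N\le\gamma/2N$. Let $V'$ flip the input
with probability $\delta$ and then apply $V$. By symmetry the flip can be
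simulated at the output, so $V'$ is degraded from $V$.

Write $\langle P,Q\rangle\coloneqq\sum\sqrt{PQ}$. Fix an index $\sigma$
and the bits before it. Let $Q_u$ be the output law over $V$ when bit
$\sigma$ is $u$ and later bits are uniform. Let $Q_u^v$ be this law when
a vector $v$ is added to the codeword, and $Q'_u$ the law over $V'$.

Given $v$ and $v'$, let $S$ be the union of their supports, and let
$\bar Q_u$ be the marginal of $Q_u$ outside $S$. Then
\[
  \langle Q_0^v,Q_1^{v'}\rangle
  \le\langle\bar Q_0,\bar Q_1\rangle
  \le\gamma^{-|S|}\langle Q_0,Q_1\rangle.
\]
The first step holds because discarding outputs cannot decrease
$\langle\cdot,\cdot\rangle$. The second holds because
$Q_u\ge\bar Q_u\otimes\nu^{\otimes S}$. Now
$Q'_u\le\sum_v\delta^{|v|}Q_u^v$ and the square root is subadditive, so
\begin{align*}
  \langle Q'_0,Q'_1\rangle
  &\le\langle Q_0,Q_1\rangle
     \sum_{v,v'}(\sqrt\delta/\gamma)^{|v|+|v'|}\\
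  &\le\langle Q_0,Q_1\rangle\Bigl(1+\frac1{2N}\Bigr)^{2N}
   \le e\,\langle Q_0,Q_1\rangle.
\end{align*}
Averaging over the earlier bits gives $t(V'^\sigma)\ge t(V^\sigma)-1$.
At height $0$, the same calculation gives $t(V')\ge t(V)-1$. Finally,
the LLR of $V'$ is bounded by
$\ln(1/\delta)=4t(V)+2\ln(4N)\le4t(V')+2n$.
\end{IEEEproof}

\subsection{Heavy rivals rarely win}

Worst-case list decodability and large minimum distance are known to
imply reliable decoding over symmetric channels \cite{PSW24, KYH26}.
Our key lemma is in that spirit. It starts from list decodability under
random noise, keeps the channel fixed, and retains an exponentially
small error probability.

\begin{lemma}\label{lem:heavy}
Let $V$ be a BMS channel with $t\coloneqq t(V)>0$ and
$|\Lambda|\le B\coloneqq4t+2n<\infty$. Let $H\ge1$. Suppose that a
linear code $C$ of length at most $N$ has an
$(M,e^{-50n^2H})$-decoder over $V$. Call $c\in C$ \emph{heavy} if
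$t|c|\ge H$. Except with probability $N^3Me^{-H}$, the transmitted $X$
is strictly more likely than $X+c$ for every heavy $c$.
\end{lemma}

\begin{IEEEproof}
By symmetry take $X=0$. Let $\Lambda=(\Lambda_i)$ be the iid LLRs, write
$\Lambda(S)\coloneqq\sum_{i\in S}\Lambda_i$, and identify codewords with
their supports. The bad event is that $\Lambda(c)\le0$ for some heavy
$c$. If $t>H$, we are done, as $\Prob(\Lambda_i\le0)\le e^{-t}$. So
assume $t\le H$, whence $B\le6nH$.

\emph{Step 1: few codewords come close.}
Put $D\coloneqq49n^2H$ and
$\mathcal N_D\coloneqq\{c\in C:\Lambda(c)\le D\}$. Define the indicators
\begin{align*}
  \phi_c(\Lambda)&\coloneqq
    \mathbf1[c\in\mathcal N_D\text{ and }|\mathcal N_D|<2M],\\
  \chi(\Lambda)&\coloneqq\mathbf1[|\mathcal N_{D+2B}|\ge2M].
\end{align*}
Since $D+2B+H\le50n^2H$, the definition of $\phi_c$ and
Lemma~\ref{lem:crowd} give
\begin{equation}\label{eq:few}
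  \sum_c\phi_c\le2M\quad\text{and}\quad\E\chi\le2e^{-H}.
\end{equation}

\emph{Step 2: a winner has a short, unlikely piece.}
Put $s\coloneqq\lceil H/t\rceil$. For each heavy $c$, fix a partition of
its support into ordered groups with sizes in $[s,2s)$. These sizes are
at most $4H/t$. If $\Lambda(c)\le0$, some group has a nonpositive sum.
Let $S$ be the shortest initial segment of that group with
\begin{equation}\label{eq:rare}
  t|S|-\Lambda(S)/2\ge H.
\end{equation}
Let $S_k$ be the first $k$ elements of $S$. By minimality,
\begin{equation}\label{eq:partial}
  -\Lambda(S_k)\le2H+B\quad\text{for }0\le k\le|S|.
\end{equation}
For each $c$ there are at most $N$ possible segments $S$. For a fixed
pair $(c,S)$, let $A_{c,S}$ be the event that $\Lambda(c)\le0$,
$|\mathcal N_D|<2M$, \eqref{eq:rare}, and \eqref{eq:partial} all hold.
The bad event implies $\chi=1$ or some $A_{c,S}$. Also,
\eqref{eq:rare} has probability at most $e^{-H}$ by Markov's inequality,
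because $\E e^{t-\Lambda_i/2}=1$.

\emph{Step 3: fresh LLRs do not add up to much.}
Let $\Lambda'$ be an independent copy of $\Lambda$. We claim that
\begin{equation}\label{eq:fresh}
  \Lambda'(S_k)\le48n^2H\quad\text{for }0\le k\le|S|
\end{equation}
holds with probability at least $1/2$. If $t\ge1$, it always holds, as
$|S|B\le24nH$. Let $t<1$. For $x\le B$ we have
$|x|\le(B+2)|1-e^{-x/2}|$. Since $\E e^{-\Lambda_i}=1$,
\[
  \E\Lambda_i^2\le(B+2)^2\cdot2(1-e^{-t})\le18n^2t.
\]
By symmetry, $\E\Lambda_i=\E[\Lambda_i\tanh(\Lambda_i/2)]\le9n^2t$.
Thus each $\Lambda'(S_k)$ has mean at most $36n^2H$, and $\Lambda'(S)$
has variance at most $72n^2H$. Kolmogorov's maximal inequality, at
deviation $12n\sqrt H$, proves the claim.

\emph{Step 4: resample the piece.}
Let $\Lambda^{(k)}$ agree with $\Lambda'$ on $S_k$ and with $\Lambda$
elsewhere. Each $\Lambda^{(k)}$ has the law of $\Lambda$. Suppose that
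$A_{c,S}$ and \eqref{eq:fresh} hold. Then $\phi_c(\Lambda^{(0)})=1$, and
for all $k$,
\[
  \Lambda^{(k)}(c)\le2H+B+48n^2H\le D.
\]
There are two cases.
\begin{itemize}
\item $\phi_c(\Lambda^{(|S|)})=1$. This event is independent of
  \eqref{eq:rare}, which involves only the replaced coordinates.
\item $\phi_c$ drops from $1$ to $0$ between some $k$ and $k+1$. As $c$
  stays in $\mathcal N_D$, we must have $|\mathcal N_D|\ge2M$ at step
  $k+1$. One replacement moves every sum by at most $2B$. Hence
  $(\phi_c\chi)(\Lambda^{(k)})=1$.
\end{itemize}
Since \eqref{eq:fresh} is independent of $A_{c,S}$, it follows that
\[
  \tfrac12\Prob(A_{c,S})\le e^{-H}\E\phi_c+N\,\E[\phi_c\chi].
\]
Sum over $S$ and $c$ using \eqref{eq:few}, and add $\E\chi$. The total
is at most $(4NM+8N^2M+2)e^{-H}\le N^3Me^{-H}$.
\end{IEEEproof}

\subsection{Grow the list, then shrink it}

Lemma~\ref{lem:heavy} lets us replace a long list by the light neighbors
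of the ML codeword. Each use costs a factor $O(n^2)$ in the exponent, so
we use it only once every $\frac12\log T$ levels.

\begin{proposition}\label{pro:block}
Assume \eqref{eq:range}. Every $T$-block has a randomized estimator
$\hat X$ and a fixed set $\A$ of at most $2^{36nb_j}$ codewords such that
\[
  \Prob(X\notin\hat X+\A)\le\exp(-0.28\cdot2^jT).
\]
\end{proposition}

\begin{IEEEproof}
Put $h\coloneqq\lfloor\frac12\log T\rfloor$,
$J\coloneqq\lceil n/h\rceil$, $g\coloneqq\lceil\log(60n^2)\rceil$, and
$j_k\coloneqq j+(J-k)g$ for $0\le k\le J$. By \eqref{eq:range},
$J\le0.1T$ and
\[
  Jg\log b_1\le\Bigl(\frac{3n}{\log T}+1\Bigr)3\log^2n\le0.1\log T.
\]
Consequently,
\begin{equation}\label{eq:size}
  36nb_{j_k}\le36nT^{0.1}b_j\le T^{0.45}.
\end{equation}
We show by induction on $k$ that every $(T-J+k)$-block of height at most
$\min(kh,n)$ has an estimator with $\log|\A|\le36nb_{j_k}$ and error
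probability at most $\exp(-0.28\cdot2^{j_k}T)$. The case $k=J$ is the
proposition. For $k=0$, let $\A$ be the whole code, which has at most
two words.

Let $k\ge1$ and let $(V,\I)$ be such a block, of height $r$. We may
assume that $\I$ is nonempty and $t(V)<\infty$. Pass to the channel $V'$
of Lemma~\ref{lem:noise}. Then $(V',\I)$ is a $(T-J+k-1)$-block, and
$0<t(V')<\infty$ by \eqref{eq:t}. Put $H\coloneqq0.3\cdot2^{j_k}T$.

Cut this block into $2^{\min(h,r)}$ sub-blocks. The induction
hypothesis, Lemma~\ref{lem:chain}, and \eqref{eq:size} give a decoder
with list size $M\le2^{T^{0.95}}$ and error probability at most
\[
  2^h\exp(-0.28\cdot60n^2\cdot2^{j_k}T)\le e^{-50n^2H}.
\]
Let $\hat X$ be an ML codeword for $V'$, and let $\A$ consist of the
codewords with $t(V')|c|<H$. As $(V',\I)$ is a $0.9T$-block,
Lemma~\ref{lem:light} gives $\log|\A|\le36nb_{j_k}$. By
Lemma~\ref{lem:heavy},
\[
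  \Prob(X\notin\hat X+\A)\le N^3Me^{-H}\le\exp(-0.28\cdot2^{j_k}T).
\]
This completes the induction.
\end{IEEEproof}

\section{How Close is SCL to Optimal?}\label{sec:good}

We now bound the probability that SCL discards the correct prefix from
above, and $P^*(\ell)$ from below.

\subsection{Proof of Theorem~\ref{thm:lose}}

\begin{IEEEproof}
Put $M\coloneqq2^{36nb_j}$ and
$\varepsilon\coloneqq\exp(-0.28\cdot2^jT)$. If the $\kappa$ weak
information bits were frozen, all sub-blocks would be $T$-blocks. By the
binary expansion of $m$, the first $m$ bits consist of at most $n$
sub-blocks. Apply Proposition~\ref{pro:block} and Lemma~\ref{lem:chain}
for each value of the weak bits. This gives a
$(2^\kappa M^n,n\varepsilon)$-decoder for $U_1^m$ given $Y_1^N$ and the
frozen values up to $m$.

Given these observations, the posterior probability of a valid prefix is
proportional to its score. If SCL discards $U_1^m$ at step $m$, then at
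least $a\ge2\cdot2^\kappa M^n$ valid prefixes score at least as high. By
Lemma~\ref{lem:crowd} with $D=0$, this has probability at most
$2n\varepsilon$. Summing over $m$ gives
$2nN\varepsilon\le\exp(-0.27\cdot2^jT)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}

The lower bound on $P^*(\ell)$ comes from a subcode with small support.

\begin{lemma}\label{lem:small}
Let $0\le k\le q\le p+k\le r\le n$. Consider the $\binom q{\le k}$
strings $\sigma={+}^{p+k-q}\rho\,{-}^{r-p-k}$, where
$\rho\in\{-,+\}^q$ has at most $k$ minuses. For every BMS channel $V$,
they satisfy $t(V^\sigma)\ge2^pt(V)-2^q-n$. Their rows vanish outside a
common set of $2^{p+k}$ positions, and this set splits into $2^q$ equal
parts on which every one of these rows is constant.
\end{lemma}

\begin{IEEEproof}
Let $\rho$ have $i\le k$ minuses. By \eqref{eq:t}, the value of $t$
after $\rho$ is at least $2^{q-i}(2^{p+k-q}t(V)-i)\ge2^pt(V)-2^q$. The
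trailing minuses subtract at most $n$. By \eqref{eq:row}, the rows
vanish unless the last $r-p-k$ coordinates are zero, and they do not
depend on the first $p+k-q$ coordinates.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\I$ be the information set, $t\coloneqq t(W)$, and
$T\coloneqq\min_{\sigma\in\I}t(W^\sigma)$. Every $\sigma$ with
$t(W^\sigma)>T$ belongs to $\I$. For each $\beta<1/2$, the fraction of
indices with $Z(W^\sigma)\le2^{-N^\beta}$ tends to $I(W)$ \cite{ArT09}.
Hence $T\ge N^{0.495}$. Since $|\I|\ge R_0N$, some $\sigma\in\I$ has at
most $0.6n$ pluses, so $T\le N^{0.6}t$.

Put $q\coloneqq\lceil(n+2)/3\rceil$. Let $k\ge0$ be the least integer
with $\binom q{\le k}\ge\log(2\ell)$; then $k\le q$. If $k\ge1$,
splitting $n+2$ elements into three sets of size at most $q$ gives
\[
  b_{k+3}\le b_4b_{k-1}\le b_4\binom q{\le k-1}^3\le b_4\log^3(2\ell).
\]
The last bound also holds for $k=0$, which is the case $\ell=1$. So
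$j\coloneqq k+3$ satisfies $b_j\le N^{0.16}$, and \eqref{eq:range}
holds. Moreover, $37n^2b_4\le2n^6$ and $37n^2b_3\le7n^5$. By
Theorem~\ref{thm:lose} with $\kappa=0$, the correct message fails to
survive with probability
\begin{equation}\label{eq:gap}
  \Delta\le\exp(-2.16\cdot2^kT).
\end{equation}
The best $\ell$ survivors carry at least as much posterior mass as the
surviving members of an optimal list. So our decoder errs with
probability at most $P^*(\ell)+\Delta$.

Next, choose the integer $p$ with
\begin{equation}\label{eq:p}
  1.01T\le2^pt<2.02T.
\end{equation}
The bounds on $T$ give $q\le p\le0.6n+2$ and $2^q+n<0.01T$. So
Lemma~\ref{lem:small} applies with $r=n$, and its strings lie in $\I$.
Reveal all other message bits, which can only help a decoder. What
remains is one of at least $2\ell$ equally likely messages, sent as
$2^q$ bits, each repeated $m\coloneqq2^{p+k-q}$ times over $W$. Here
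$m\ge2^{p-q}\to\infty$.

The pointwise minimum of the two output laws of a repeated bit has mass
\[
  \gamma_m=\E\min(1,e^{-\Lambda_1-\dotsb-\Lambda_m})
  =e^{-mt}\,\E e^{-|\xi_1+\dotsb+\xi_m|/2}.
\]
The $\xi_i$ are iid with the law of $\Lambda$ reweighted by
$e^{t-\Lambda/2}$. This law is symmetric, and its variance is finite
because $\E e^{\xi_1/2}\le e^t$. By Jensen's inequality,
$\gamma_m\ge e^{-mt-O(\sqrt m)}$.

The output laws of all remaining messages thus dominate a common measure
of mass $\gamma_m^{2^q}$. Every list of size $\ell$ omits at least half
of these messages. By \eqref{eq:p},
\[
  P^*(\ell)\ge\tfrac12\gamma_m^{2^q}\ge\exp(-2.06\cdot2^kT).
\]
With \eqref{eq:gap}, this gives
$\Delta/P^*(\ell)\le e^{-0.1T}\le2^{-N^{0.49}}$.
\end{IEEEproof}

\subsection{Would a polynomial list do?}

We did not optimize the powers of $n$. However, $a$ cannot be made
polynomial in $N\ell$, and SC is not enough even for $\ell=1$.

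\begin{proposition}\label{pro:tight}
Let $W$ be the erasure channel with erasure probability $1/3$. For large
even $n$, there are codes as in Theorem~\ref{thm:main}, with rates
tending to $1/3$, for which the following hold. If $\log a\le n^2/20$,
then SCL discards the correct prefix with probability at least
$P^*(4\sqrt N)^{0.9}$. Also, SC errs with probability at least
$P^*(1)^{0.6}$.
\end{proposition}

\begin{IEEEproof}
Put $p\coloneqq n/2$, $d\coloneqq2^p$, and
$\I\coloneqq\{\sigma:t(W^\sigma)\ge0.58d\}$. The fraction of indices
with $\log t(W^\sigma)\ge n/2+O(1)$ tends to $I(W)/2$ \cite{HMT13},
which gives the rate. As $\frac12\ln3<0.58$, every $\sigma\in\I$ has at
least $p$ pluses. So the code lies in the Reed--Muller code with minimum
distance $d$. In the latter, every subcode of dimension $p+3$ has support
size at least $2.5d$, by Wei's formula for generalized Hamming weights
\cite{Wei91}.

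We first bound $P^*$ from above. Let $\mathcal K$ be the subcode
supported on the erasures. Take $\hat X$ and $\A$ from
Proposition~\ref{pro:block} with $T=0.58d$ and $j=5$. Given the output
and $\hat X$, the codeword $X$ is uniform on a coset of $\mathcal K$. If
$\mathcal K\cap(\A+\A)$ does not span $\mathcal K$, then $\hat X+\A$
covers at most half of this coset. So that event has probability at most
$2e^{-5d}$. A union bound over independent tuples from $\A+\A$ gives
\begin{align*}
  P^*(4\sqrt N)&\le\Prob(\dim\mathcal K\ge p+3)\\
  &\le2e^{-5d}+|\A|^{2(p+3)}3^{-2.5d}\le e^{-2.74d}.
\end{align*}
Likewise, $P^*(1)\le2e^{-5d}+|\A|^23^{-d}\le e^{-1.09d}$.

The first half of the message sees $W^-$, which erases with probability
$5/9$. Apply Lemma~\ref{lem:small} to $W^-$ with $r=n-1$, $k=2$, and
$q=\lceil(n+2)/3\rceil$. Since $\ln(9/5)>0.587$, it gives at least
$n^2/18$ information rows supported on $4d$ uses of $W^-$. All these
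uses are erased with probability at least $e^{-2.352d}$. In that case,
given what SCL has seen by step $N/2$, the correct prefix is uniform
among at least $2^{n^2/18}\ge2a$ candidates. So it is lost with
probability at least $\frac12e^{-2.352d}\ge e^{-0.9\cdot2.74d}$. With
$k=0$ and $a=1$, the same argument gives
$\frac12e^{-0.588d}\ge e^{-0.6\cdot1.09d}$.
\end{IEEEproof}

\section{Could Sampling Do the Same?}\label{sec:scs}

One might hope to get Theorem~\ref{thm:main} from a finer analysis of
SCS. Recall that an agent draws the bits in order from their conditional
probabilities and starts over upon contradicting a frozen
value.\footnote{A shortcut for nearly unbiased frozen bits is suggested
in \cite{WaG24}. We consider the exact sampler, to which their theorem
applies.} Its report is a sample from the posterior distribution
\cite[Lemma~2]{WaG24}.

\begin{proposition}\label{pro:scs}
In the setting of Theorem~\ref{thm:main}, let $W$ be a binary symmetric
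channel and $\ell=2^{7n^4}$. SCS with $a\le2^{N^{0.49}}$ agents errs
with probability at least $P^*(\ell)^{0.95}$. Each agent makes
$2^{N-|\I|}$ attempts on average.
\end{proposition}

\begin{IEEEproof}
Keep $T$, $t$, and $p$ from the proof of Theorem~\ref{thm:main}.
Proposition~\ref{pro:block} with $j=3$ gives $P^*(\ell)\le e^{-2.24T}$.
Lemma~\ref{lem:small} with $k=0$ gives a codeword $c$ of weight
$d\coloneqq2^p$. For a suitable $s=O(N^{0.49})=o(d)$, flipping $d/2+s$
positions of $c$ makes $X+c$ at least $2a$ times as likely as $X$. By
Stirling's formula, this happens with probability $e^{-(1+o(1))dt}$.
Then $X$ has posterior probability at most $1/2a$, and all agents miss
it with probability at least $1/2$. By \eqref{eq:p}, SCS errs with
probability at least $e^{-2.03T}\ge P^*(\ell)^{0.95}$.

Let $u$ denote the frozen values. Given the output $y$, an attempt
succeeds with probability $\Prob(u\,|\,y)>0$. So the mean number of
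attempts is
$\sum_y\Prob(y\,|\,u)/\Prob(u\,|\,y)=1/\Prob(u)=2^{N-|\I|}$.
\end{IEEEproof}

\section{Conclusion}

For long polar codes with Ar\i kan's frozen set, at a fixed positive
rate below the capacity of a BMS channel, and for $\ell\le2^{N^{1/20}}$,
a quasi-polynomial list brings SCL within a factor $1+o(1)$ of the
optimal list decoder. A polynomial list does not always do so when
$\ell=4\sqrt N$. We leave open whether a polynomial list suffices for
$\ell=1$. Dynamic frozen bits and practical block lengths also remain
outside our analysis.

\begin{thebibliography}{19}

\bibitem{Ari09}
E.~Ar\i kan, ``Channel polarization: A method for constructing
capacity-achieving codes for symmetric binary-input memoryless
channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, 2009.

\bibitem{TaV15}
I.~Tal and A.~Vardy, ``List decoding of polar codes,'' \emph{IEEE Trans.
Inf. Theory}, vol.~61, no.~5, 2015.

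\bibitem{HMH18}
S.~A. Hashemi, M.~Mondelli, S.~H. Hassani, C.~Condo, R.~L. Urbanke, and
W.~J. Gross, ``Decoder partitioning: Towards practical list decoding of
polar codes,'' \emph{IEEE Trans. Commun.}, vol.~66, no.~9, 2018.

\bibitem{FVY21}
A.~Fazeli, A.~Vardy, and H.~Yao, ``List decoding of polar codes: How
large should the list be to achieve ML decoding?'' in \emph{Proc. IEEE
ISIT}, 2021.

\bibitem{CoP22}
M.~C. Co\c skun and H.~D. Pfister, ``An information-theoretic
perspective on successive cancellation list decoding and polar code
design,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~9, 2022;
arXiv:2103.16680.

\bibitem{Mil26}
V.~Miloslavskaya, ``Pareto-optimal frozen sets for polar codes under SCL
decoding with any list size: Trade-offs between ML performance and SCL
complexity bounds,'' arXiv:2612.38424, 2026.

\bibitem{PLY23}
J.~Piao \emph{et al.}, ``Performance analysis for polar codes under
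successive cancellation list decoding with fixed list size,''
arXiv:2306.17496, 2023.

\bibitem{NoA26}
H.~Noghrei and M.~Abdullah, ``New constructions of polar code based on
refined error probability analysis,'' arXiv:2603.19589, 2026.

\bibitem{WLL26}
X.~Wang \emph{et al.}, ``A path-survival analytical framework for SCL
decoding of polar codes,'' arXiv:2606.25522, 2026.

\bibitem{MHU15}
M.~Mondelli, S.~H. Hassani, and R.~L. Urbanke, ``Scaling exponent of
list decoders with applications to polar codes,'' \emph{IEEE Trans. Inf.
Theory}, vol.~61, no.~9, 2015.

\bibitem{WaG24}
H.-P. Wang and V.~Guruswami, ``Successive cancellation sampling decoder:
An attempt to analyze list decoding theoretically,'' arXiv:2405.16373,
2024.

\bibitem{MiY26}
H.~K. Miyamoto and S.~Yang, ``Error exponents for randomised list
decoding,'' arXiv:2601.09519, 2026.

\bibitem{ArT09}
E.~Ar\i kan and E.~Telatar, ``On the rate of channel polarization,'' in
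\emph{Proc. IEEE ISIT}, 2009.

\bibitem{KKM16}
S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, and R.~Urbanke,
``Comparing the bit-MAP and block-MAP decoding thresholds of
Reed--Muller codes on BMS channels,'' in \emph{Proc. IEEE ISIT}, 2016.

\bibitem{KLP12}
T.~Kaufman, S.~Lovett, and E.~Porat, ``Weight distribution and
list-decoding size of Reed--Muller codes,'' \emph{IEEE Trans. Inf.
Theory}, vol.~58, no.~5, 2012.

\bibitem{ASW15}
E.~Abbe, A.~Shpilka, and A.~Wigderson, ``Reed--Muller codes for random
erasures and errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~10,
2015.

\bibitem{PSW24}
F.~Pernice, O.~Sprumont, and M.~Wootters, ``List-decoding capacity
implies capacity on the $q$-ary symmetric channel,'' arXiv:2410.20020,
2024.

\bibitem{KYH26}
D.~Kougang-Yombi and J.~Haz\l a, ``Weight distribution bounds to relate
minimum distance, list decoding, and symmetric channel performance,''
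arXiv:2604.02994, 2026.

\bibitem{HMT13}
S.~H. Hassani, R.~Mori, T.~Tanaka, and R.~L. Urbanke, ``Rate-dependent
analysis of the asymptotic behavior of channel polarization,''
\emph{IEEE Trans. Inf. Theory}, vol.~59, no.~4, 2013.

\bibitem{Wei91}
V.~K. Wei, ``Generalized Hamming weights for linear codes,'' \emph{IEEE
Trans. Inf. Theory}, vol.~37, no.~5, 1991.

\end{thebibliography}

\end{document}
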